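# Gaussian Mixture Flows Have No Approximation Ratio: Sharp Wasserstein Gap Bounds at the Mixture Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free flows between Gaussian mixture models (GMMs) keep every intermediate law a GMM. We ask how close such a flow can come to optimal transport when it may use $N$ components with arbitrary time-varying parameters and any velocity field. In relative terms there is no guarantee: for every $d\ge4$ and every $N$, the ratio of the least kinetic energy to $W_2^2$ is unbounded over three-component endpoints in $\mathbb R^d$. This remains true for log-concave intermediate components. In additive terms, for $K$-component endpoints with covariances at most $\sigma^2I$, the worst-case excess length has order $\sigma\sqrt{\log K}$ throughout the range $2K-1\le N\le e^{cd}$. Component-wise transport is therefore minimax rate-optimal until the number of components is exponential in the dimension. Exponentially many components do reduce the gap, which settles a question of Chen, Georgiou and Tannenbaum. Finally, we show that these obstructions concern energy only: with path splitting, $K$ components at a time suffice to approximate the Brenier map.

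## I. Introduction

The squared Wasserstein distance is the least kinetic energy of a flow joining two distributions [1]. When both are GMMs, one obtains an explicit flow by moving Gaussian components and averaging their affine velocities with responsibility weights. This idea underlies the mixture distance $MW_2$ [2], [3] and recent mixture Schrödinger bridges [4]–[6].

Rostami, Laleg-Kirati and Tembine [7] compare two such flows. Their Method A interpolates means and covariances linearly, and their Method B follows Gaussian Wasserstein geodesics. They bound the difference of the two costs for one pair of nearby commuting covariances, and split longer paths into short segments. Their bounds do not compare the assembled flow with optimal transport between the mixtures.

At the mixture level, Delon and Desolneux [3, Prop. 6] bound $MW_2-W_2$ through covariance traces, which gives order $\sigma\sqrt d$. Chen, Georgiou and Tannenbaum [2, Sec. III-B] leave open whether $MW_2$ is the length metric that $W_2$ induces on GMMs. The closest work is that of Huang [8], who treats flows with one Gaussian bridge per pair of endpoint components. At zero noise, these are exactly optimal only when a single affine map matches all components. Huang traces the loss to the way optimal transport cuts components into pieces.

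These results leave open the natural remedy of using more components, curved paths, changing weights or a better velocity field. We analyze all of these options at once. The results are the following.

1. No bound on the number of components in terms of $d$ and $K$ gives a finite approximation ratio (Theorem 1).
2. The minimax additive gap has order $\sigma\sqrt{\log K}$ for all $2K-1\le N\le e^{cd}$, and Method B attains it (Theorem 2).
3. Exponentially many components reduce this gap by any given factor. The induced length metric on GMMs is $W_2$ itself (Theorem 3).
4. Method A with path splitting approximates every transport map, with exact endpoints and no additional components (Theorem 4).

*Organization of the paper.* Section II sets up the problem. Sections III and IV give the lower bounds, and Sections V and VI the constructions. Section VII collects the regimes and Section VIII concludes. The proofs are completed in the Appendix.

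*Notation.* Table I lists the main symbols. The letters $c,C$ denote positive absolute constants that may change between occurrences. Symbols introduced in an appendix are local to it.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\gamma_n$, $\gamma$ | standard Gaussian law or density on $\mathbb R^n$, $\mathbb R^d$ |
| $\mathcal G_N$ | mixtures of at most $N$ Gaussians on $\mathbb R^d$, possibly singular |
| $\mathcal G_N^+$ | those with positive definite component covariances |
| $\sigma_0^2,\sigma_1^2$ | largest eigenvalue of a source, target component covariance |
| $\sigma$ | $\max(\sigma_0,\sigma_1)$ |
| $W_{ij}$ | $W_2$ distance between source component $i$ and target component $j$ |
| $\Vert\cdot\Vert_p$ | $L^p$ norm of a random variable |

## II. Problem Formulation and the Baseline Flow

The endpoints are
$$\rho_0=\sum_{i=1}^{K_0}a_i\,\mathcal N(\mu_i^0,\Sigma_i^0),\qquad \rho_1=\sum_{j=1}^{K_1}b_j\,\mathcal N(\mu_j^1,\Sigma_j^1).$$

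### A. Mixture flows and their least cost

A *Gaussian flow* has fixed weights $p_k$ and piecewise smooth paths $\rho_{k,t}$ of nondegenerate Gaussians, carried by affine fields $v_k$. Its law and velocity are
$$\rho_t=\sum_k p_k\rho_{k,t},\qquad u_t=\frac{\sum_k p_k\rho_{k,t}v_k}{\rho_t}.\tag{1}$$
Jensen's inequality gives $\int|u_t|^2d\rho_t\le\sum_kp_k\int|v_k|^2d\rho_{k,t}$.

Our lower bounds apply to a larger class. Define
$$L_N(\rho_0,\rho_1)=\inf\{W_2\text{-length of a continuous curve in }\mathcal G_N\text{ from }\rho_0\text{ to }\rho_1\}.$$

By [9, Thm. 8.3.1], a weakly continuous solution of the continuity equation has length at most $\int_0^1\|u_t\|_{L^2(\rho_t)}dt$. Conversely, a curve of length $L$ run at constant speed solves that equation with $\|u_t\|_{L^2(\rho_t)}\le L$. Thus $L_N^2$ is the infimum of the kinetic energy over all flows that stay in $\mathcal G_N$. Moreover, along a curve of length $L$, every bounded $C^1$ function $F$ with bounded gradient satisfies
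$$\Big|\int F\,d(\rho_1-\rho_0)\Big|\le L\,\sup_t\|\nabla F\|_{L^2(\rho_t)}.\tag{2}$$

### B. A dimension-free bound for Method B

Put $A_i=(\Sigma_i^0)^{1/2}$ and $B_j=(\Sigma_j^1)^{1/2}$. By gluing, an optimal coupling of $\rho_0,\rho_1$ can be written as
$$X=\mu_I^0+A_IG,\qquad Y=\mu_J^1+B_JH,\tag{3}$$
where $(I,G)\sim a\otimes\gamma$ and $(J,H)\sim b\otimes\gamma$. Let $\pi$ be the law of $(I,J)$.

**Lemma 1 (Cost of conditioning on labels).** Let $g=\sigma_0\sqrt{2\log K_1}+\sigma_1\sqrt{2\log K_0}$. Then
$$\Big(\sum_{i,j}\pi_{ij}W_{ij}^2\Big)^{1/2}\le W_2(\rho_0,\rho_1)+g,\qquad \big\|\mathbb E[B_JH-A_IG\mid I,J]\big\|_2\le g.$$

*Proof.* See Appendix A. ∎

By definition, $MW_2^2$ is the minimum of $\sum\pi_{ij}W_{ij}^2$ over couplings of the weights. A vertex minimizer has at most $K_0+K_1-1$ nonzero entries. For $K_0,K_1\le K$, Method B with this coupling gives
$$L_{2K-1}\le MW_2\le W_2+\sigma\sqrt{8\log K}.\tag{4}$$

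## III. Can a Mixture Flow Be Within a Constant Factor of Optimal?

**Theorem 1 (No approximation ratio).** Let $\lambda,\beta\ge2$ and $\varepsilon=\exp(-(\lambda\beta)^C)$. For every $d\ge4$ there are distinct $\rho_0,\rho_1\in\mathcal G_3^+$ such that
$$L_N(\rho_0,\rho_1)\ge\lambda\,W_2(\rho_0,\rho_1)\qquad\text{for all }3\le N\le\beta^d.$$
The two mixtures differ only in the mean of one component. Their weights are at least $\varepsilon$, their means lie in the unit ball, and their covariances lie between $\varepsilon I$ and $I$.

If $\varepsilon$ may also depend on $d$, the same conclusion holds for curves through mixtures of $N$ arbitrary log-concave measures.

In particular, $\sup L_N/W_2=\infty$ in $\mathbb R^4$ for every $N$. The last assertion shows that cutting Gaussians into boundedly many convex pieces and moving them affinely does not help either.

The construction uses the familiar fact that moving a small mass through a heavy background has a cost quadratic in that mass (see [10]). Write points as $(x,y)\in\mathbb R^{d-2}\times\mathbb R^2$. In the $y$-plane, two heavy components form a long, narrow V, and a light component must pass from one arm to the other. For most $x$ it is cheap to go around through the arms. On a thin spherical shell of $x$ the heavy components have died out, and the mass must jump across. A component that carries this jump either spreads beyond the shell, where it moves mass needlessly, or covers a tiny part of the shell.

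*Proof.* Fix $M\ge4$ and $0<\delta\le1/2$. Appendix B constructs $\rho_\pm\in\mathcal G_3$, numbers $h,q>0$ and a test function $F$ such that, with an absolute $C_1\ge1$,
$$W_2^2(\rho_+,\rho_-)\le C_1h^2q,\tag{5}$$
$$\int F\,d(\rho_+-\rho_-)\ge2e^{-3}q.\tag{6}$$
It also shows that for $N\le\beta^d$,
$$\nu\in\mathcal G_N,\quad W_2^2(\nu,\rho_+)\le Mh^2q\quad\Longrightarrow\quad h^2\!\int|\nabla F|^2d\nu\le CM\sqrt\delta\,q.\tag{7}$$

Suppose a curve in $\mathcal G_N$ joins $\rho_+$ to $\rho_-$ with length at most $h\sqrt{Mq}$. Then (7) applies at each of its points, and (2) and (6) give $4e^{-6}\le CM^2\sqrt\delta$. This is false for $\delta=cM^{-4}$. With this choice,
$$L_N(\rho_+,\rho_-)\ge h\sqrt{Mq}.$$

Take $M=(1+\lambda\sqrt{C_1})^2$. Parts 5 and 6 of Appendix B make the covariances positive definite, bound the parameters, and treat log-concave components. ∎

## IV. Sharp Additive Gap Bound Under $N\le e^{cd}$

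Since relative guarantees are impossible, we turn to the worst-case additive gap
$$\Gamma(d,K,N)=\sup\{L_N(\rho_0,\rho_1)-W_2(\rho_0,\rho_1):\ \rho_0,\rho_1\in\mathcal G_K^+,\ \sigma\le1\}.$$
For general $\sigma$, the gap scales linearly.

**Theorem 2 (Minimax gap).** There is an absolute $c>0$ such that, for $K\ge2$ and $2K-1\le N\le e^{cd}$,
$$c\sqrt{\log K}\le\Gamma(d,K,N)\le\sqrt{8\log K}.$$
Up to a dilation, the lower bound holds with $\rho_0=\gamma$ and an equal-weight $\rho_1$. The components of $\rho_1$ are centered, with diagonal covariances within $C\sqrt{(\log K)/d}$ of $I$ in operator norm.

*Proof.* The upper bound is (4). The lower bound is proved in Appendix C. ∎

**Remark 1.** This example lies in the local commuting regime of [7], which is the most favorable one for the pairwise surrogate. A nearly optimal coupling cuts $\gamma$ along spheres and opens empty shells. A nearby mixture of $e^{cd}$ Gaussians cannot leave those shells empty.

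## V. Near-Optimal Transport via Component Splitting

A Gaussian is a continuous mixture of narrower Gaussians. Splitting it into that mixture moves every component, yet the averaged velocity (1) vanishes. A random finite sample nearly preserves this cancellation, as in the soft-covering argument of information theory [11].

**Theorem 3 (Closing the gap).** Let $K\ge2$, $\rho_0,\rho_1\in\mathcal G_K^+$ and $0<s\le1$. There is a Gaussian flow from $\rho_0$ to $\rho_1$ with at most $K^2\lceil d^3s^{-2d-6}\rceil$ components such that
$$\int_0^1\|u_t\|_{L^2(\rho_t)}dt\le W_2(\rho_0,\rho_1)+10\,s\,\sigma\sqrt{\log K}.$$

*Proof.* See Appendix D. ∎

Consequently $\inf_NL_N=W_2$, and piecewise smooth curves suffice. Since $MW_2>W_2$ in general [2], the question in [2, Sec. III-B] has a negative answer: $MW_2$ is not the induced length metric.

## VI. Optimal Maps via Path Splitting

A *split Method A flow* is a finite concatenation of flows (1). On each segment, the means and covariances are affine in time and
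$$v_k(t,x)=\dot\mu_k+\tfrac12\dot\Sigma_k\Sigma_k^{-1}(x-\mu_k).$$
The component coupling may be chosen freely on each segment. The velocity is smooth in $x$ with linear growth, so the time-one map is a diffeomorphism pushing $\rho_0$ exactly to $\rho_1$.

**Theorem 4 (Universality of flow maps).** Let $d,K\ge2$ and $\rho_0,\rho_1\in\mathcal G_K^+$. Every Borel map $T$ with $T_\#\rho_0=\rho_1$, including the Brenier map, is an $L^2(\rho_0)$ limit of time-one maps of split Method A flows from $\rho_0$ to $\rho_1$ with at most $K$ components on each segment.

*Proof.* See Appendix E. ∎

The condition $K\ge2$ is needed, since one component produces only affine maps. The proof draws on two earlier ideas. Loops of covariances produce rotations, as Abdelgalil and Georgiou [12] showed for Gaussian optimal transport. Measure-preserving maps can be approximated by permutations of cubes [13], [14].

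## VII. Regime Map

**Table II. Components needed in the worst case.**

| Goal | Number of components |
|---|---|
| Excess length $\sigma\sqrt{8\log K}$ | $2K-1$ suffice |
| Excess length $s\sigma\sqrt{\log K}$, for small fixed $s$ and $2K\le e^{cd}$ | $e^{\Theta(d)}$ are necessary and sufficient |
| Energy within a fixed factor of $W_2^2$, for $d\ge4$ and $K\ge3$ | no function of $d$ and $K$ suffices |
| Approximation of the Brenier map, with energy unrestricted | $K$ at a time suffice |

## VIII. Conclusion

Requiring the intermediate laws to be GMMs has a cost that better pairwise formulas cannot remove. The cost is unbounded in relative terms. In additive terms, Method B already has the best worst-case order available to flows of subexponential size.

Theorems 3 and 4 are existence results. The first samples from an optimal coupling, and the second does not bound the number of segments. We have not determined the exact decay of $\Gamma$ beyond $e^{cd}$ components, or whether a finite ratio is possible when $K=2$ or $d\le3$.

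## Appendix

We use two published inequalities.

- **Talagrand [15].** $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **Carbery–Wright [16, Thm. 8].** If $Z$ is log-concave and $Q$ is a polynomial of degree at most two with $\|Q(Z)\|_2>0$, then $\mathbb P(|Q(Z)|\le t\|Q(Z)\|_2)\le C\sqrt t$ for all $t>0$.

### A. Proof of Lemma 1

Let $P_{ij}$ and $Q_{ij}$ be the laws of $G$ and $H$ given $(I,J)=(i,j)$. Since $\sum_j\pi_{ij}P_{ij}=a_i\gamma$, we have $dP_{ij}/d\gamma\le a_i/\pi_{ij}$. Talagrand's inequality gives
$$\sum_{i,j}\pi_{ij}W_2^2(P_{ij},\gamma)\le2\sum_{i,j}\pi_{ij}\log\frac{a_i}{\pi_{ij}}\le2\log K_1.$$
Likewise $\sum\pi_{ij}W_2^2(Q_{ij},\gamma)\le2\log K_0$. Hence $e_{ij}=\sigma_0W_2(P_{ij},\gamma)+\sigma_1W_2(Q_{ij},\gamma)$ satisfies $\|e_{IJ}\|_2\le g$. Both claims now follow from
$$W_{ij}\le\mathbb E\big[|X-Y|^2\mid i,j\big]^{1/2}+e_{ij},\qquad\big|\mathbb E[B_jH-A_iG\mid i,j]\big|\le e_{ij}.\qquad\square$$

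### B. Construction and estimates for Theorem 1

**1) The mixtures.** Let $n=d-2\ge2$. With $C_2\ge10$ an absolute constant fixed in Part 4, set
$$\ell=\frac1\delta,\qquad\kappa=\frac{\delta}{2\beta^4},\qquad b=\frac{C_2}{\delta^4\kappa^2},\qquad\xi=\frac1{4b},\qquad h=\xi\sqrt{\delta/M},$$
$$R^2=n-2+b\sqrt n,\qquad w=\frac{R^2}{b\sqrt n},\qquad z(x)=\frac{|x|^2-R^2}{w}.$$
Note that $R^2\ge n$ and $\sqrt n/b\le w\le R^2/10$.

Let $\theta=2\ell/w$ and $\tilde\gamma=\mathcal N(0,(1+\theta)^{-1}I_n)$. The ratio $\tilde\gamma/\gamma_n$ is proportional to $e^{-\ell z}$, so there is a unique $\eta\in(0,1)$ with
$$(1-\eta)\tilde\gamma=e^{-\ell z}\,\eta\gamma_n.\tag{8}$$
Put $P_\pm=h(\ell,\pm1)\in\mathbb R^2$ and $\omega_\pm=\mathcal N(0,P_\pm P_\pm^\top)$. Define
$$\rho_\pm=\frac{1-\eta}2\,\tilde\gamma\otimes(\omega_++\omega_-)+\eta\,\gamma_n\otimes\delta_{P_\pm}.$$

Let $f$ be the density of $z$ under the measure $\eta\gamma_n$, and let $q=f(0)$. It is a rescaled $\chi_n^2$ density, hence log-concave, and
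$$-(\log f)'(z)=\frac{R^2+w^2z}{2(R^2+wz)}.$$
This equals $1/2$ at $0$. It is at most $1$ on $[0,3]$, because $w^2/R^2\le(1+b)/b^2<1/3$. Therefore
$$f(z)\le qe^{-z/2}\ \text{ on }\mathbb R,\qquad f(z)\ge e^{-3}q\ \text{ on }[0,3].\tag{9}$$

A bar will denote the $x$-marginal. The common marginal $\bar\rho$ of $\rho_\pm$ is rotation invariant. By (8) and (9),
$$\bar\rho(|x|\ge R)\le4q.\tag{10}$$

**2) Proof of (5).** We transport within each fiber $\{x\}\times\mathbb R^2$. There the atom has mass $p=\eta\gamma_n(x)$ and each arm has mass $p'=e^{-\ell z}p/2$. Moving the atom directly costs $4h^2p$.

Alternatively, consider on $\mathbb R$ the curve $p'\gamma_1+p((1-t)\delta_1+t\delta_0)$. It solves the continuity equation with velocity $-p\mathbf 1_{(0,1)}/(p'\gamma_1)$, and its energy is at most $Cp^2/p'$. Use this curve along the first arm to move the atom from $P_+$ to $0$. Use it backwards along the second arm to reach $P_-$. Since $|P_\pm|^2\le2h^2\ell^2$, the squared cost is at most $Ch^2\ell^2e^{\ell z}p$.

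Choosing the cheaper route in each fiber gives
$$W_2^2(\rho_+,\rho_-)\le Ch^2q\int_{\mathbb R}e^{-z/2}\min(1,\ell^2e^{\ell z})\,dz.$$
Splitting at $z=-1$ shows that the integral is bounded uniformly in $\ell\ge2$.

**3) The test function.** Let $\Omega=\{x:1\le z(x)\le4\}$. Its distance from $\{|x|\le R\}$ is at least $w/(3R)>\xi$. On $\Omega$ we have $|\nabla z|\le4R/w\le1/\xi$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. Let $S(t)=\sin(\pi t/2)$ for $|t|\le1$, and $S(t)=\operatorname{sign}t$ otherwise. Define the $C^1$ function
$$F(x,y)=\chi(z(x))\;\chi\!\Big(\frac{2y_1}{h\ell}\Big)\;S\!\Big(\frac{\ell y_2}{y_1}\Big),$$
with $F=0$ at $y_1=0$. Since $F(x,P_\pm)=\pm\chi(z(x))$, the bound (9) gives (6).

Let $D(y)=\min_\pm|y_2\mp y_1/\ell|$. On the support of $F$ we have $y_1/\ell\ge h/2$. There, if $t=\ell y_2/y_1$ lies in $[-1,1]$, then $|\nabla t|\le4/h$ and $1-|t|\le2D/h$. Also $|S'(t)|\le C(1-|t|)_+$, and both $h^2/\xi^2$ and $\ell^{-2}$ are at most $\delta$. Hence
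$$h^2|\nabla F|^2\le C\,\mathbf 1_\Omega(x)\big(\delta+\min(1,D^2/h^2)\big).\tag{11}$$

**4) Proof of (7).** Let $\nu=\sum_{k\le N}p_k\nu_k$ satisfy the hypothesis of (7), and couple it optimally with $\rho_+$. For a Borel set $E\subset\mathbb R^n$ with closed $\xi$-neighborhood $E^\xi$, Markov's inequality gives
$$\bar\nu(E)\le\bar\rho(E^\xi)+Mh^2q/\xi^2=\bar\rho(E^\xi)+\delta q.\tag{12}$$
In particular $\bar\nu(\Omega)\le5q$, by (10). The function $D$ is $\sqrt2$-Lipschitz and vanishes on the support of $\rho_+$, so
$$\int D^2d\nu\le2Mh^2q.\tag{13}$$
Call a component *broad* if $\bar\nu_k(\Omega)\le\delta$, and *narrow* otherwise.

*Broad components.* Under $\nu_k$, let $s$ be the smaller of the $L^2$ norms of the two linear forms defining $D$. Gaussian moment comparison gives $\|D\|_4\le Cs$. If $s>0$, Carbery–Wright shows that each form has modulus at most $cs$ with probability at most $1/4$. Thus $D>cs$ with probability at least $1/2$. In all cases $\|D\|_4\le C\|D\|_2$. By Cauchy–Schwarz and (13),
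$$\sum_{k\text{ broad}}p_k\int\mathbf 1_\Omega\frac{D^2}{h^2}\,d\nu_k\le\frac{C\sqrt\delta}{h^2}\int D^2d\nu\le CM\sqrt\delta\,q.\tag{14}$$

*Narrow components.* Their total weight is at most $5q/\delta$. For one of them, let $Z\sim\bar\nu_k$ have mean $m_k$ and covariance $\Sigma$, and put $Q=|Z|^2-R^2$. Since $\mathbb P(w\le Q\le4w)>\delta$, Carbery–Wright gives $\|Q\|_2\le Cw/\delta^2$. Since $\operatorname{Var}Q\ge2\operatorname{Tr}(\Sigma^2)$,
$$\operatorname{Tr}\Sigma\le\sqrt n\,\|Q\|_2\le\frac{CR^2}{b\delta^2}.\tag{15}$$
For $C_2$ large enough, Markov's inequality now gives $\mathbb P(|Z-m_k|>\kappa R)\le\delta^2$. So the narrow components put total mass at most $5\delta q$ outside the balls $B(m_k,\kappa R)$.

A ball of radius $2\kappa R$ covers at most a fraction $(2\kappa)^{n-1}$ of any sphere of radius at least $R$. Indeed, the covered part lies on the boundary of a convex subset of that ball, and surface area is monotone on convex sets. Since $\xi\le\kappa R$, rotation invariance together with (10) and (12) gives
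$$\bar\nu\Big(\Omega\cap\bigcup_{k\text{ narrow}}B(m_k,\kappa R)\Big)\le4qN(2\kappa)^{n-1}+\delta q\le5\delta q.$$
The last step uses $N\le\beta^{n+2}\le\beta^{4(n-1)}$. Thus the narrow components put mass at most $10\delta q$ on $\Omega$. Combining this with (11), (14) and $\bar\nu(\Omega)\le5q$ proves (7).

**5) Nondegeneracy and parameter bounds.** Obtain $\rho_0,\rho_1$ by convolving $\rho_+,\rho_-$ in $y$ with $\mathcal N(0,\zeta^2I_2)$, where $\zeta=h\sqrt q/3$. Convolution does not increase $W_2$. Turning the noise on gradually traces a curve in $\mathcal G_3$ of length at most $\sqrt2\zeta$. Therefore
$$L_N(\rho_0,\rho_1)\ge(\sqrt M-1)h\sqrt q\ge\lambda W_2(\rho_0,\rho_1).$$

From (8), $\theta\le2\ell b/\sqrt n$ and $\theta-\theta^2/2\le\log(1+\theta)\le\theta$, we get
$$0\le\log\frac{1-\eta}\eta=\frac{\theta R^2}2-\frac n2\log(1+\theta)\le2\ell^2b^2.$$
By Chebyshev's inequality, the $\chi_n^2$ density is at least $c/\sqrt n$ at its mode $n-2$. The mode corresponds to $z=-b\sqrt n/w\ge-b^2$. Hence (9) gives
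$$c\,\eta\,b^{-1}e^{-b^2/2}\le q\le e^3/3.$$
The numbers $\ell$, $b$ and $1/h$ are at most $(\lambda\beta)^C$. Also $h\ell\le1/4$ and $\zeta\le h$. All the stated bounds on weights, means and covariances follow.

**6) Log-concave components.** Marginals of log-concave measures are log-concave. Gaussianity of $\nu_k$ was used only twice. The first use was $L^4$–$L^2$ comparison for linear forms, which holds for log-concave laws by Borell's lemma.

The second use was the first inequality of (15). Write $Z=m_k+AV$ with $V$ isotropic and log-concave in dimension at most $n$. The density of $V$ is at least $2^{-8n}$ on the centered ball of radius $1/9$ [17, Thm. 5.14]. Equivalence of norms on quadratic polynomials then gives $\operatorname{Tr}\Sigma=\operatorname{Tr}(A^\top A)\le C(n)\|Q\|_2$. It suffices to let $C_2$ depend on $n$. $\square$

### C. Lower bound in Theorem 2

Let $r$ be the median of $|G|$ for $G\sim\gamma_n$, and let $\phi(x)=\big||x|-r\big|$. The Gaussian Poincaré inequality gives $\operatorname{Var}|G|\le1$. Hence
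$$\sqrt{n-1}\le\mathbb E|G|\le\sqrt n,\qquad\big|r-\mathbb E|G|\big|\le1,\qquad\|\phi(G)\|_2\le\sqrt2.$$

**Lemma 2 (A Gaussian cannot avoid the shell).** There are absolute constants $n_0$ and $c_0\in(0,1)$ with the following property. If $n\ge n_0$ and $Z$ is Gaussian in $\mathbb R^n$ with $W_2^2(\operatorname{Law}Z,\gamma_n)\le n/8$ and $\mathbb E\phi(Z)\le12$, then $\mathbb P(\phi(Z)\le1/2)\ge c_0$.

*Proof.* After a rotation, the coordinates $Z_i\sim\mathcal N(m_i,s_i^2)$ are independent, and $\sum_i(m_i^2+(s_i-1)^2)\le n/8$. At least $n/2$ indices have $|m_i|\le1/2$ and $|s_i-1|\le1/2$. For these, $Z_i^2$ has variance in $[1/8,13]$ and uniformly bounded third moment.

Apply the Berry–Esseen theorem to the sum over these indices. It shows that $T=(|Z|^2-r^2)/\sqrt n$ is within $C/\sqrt n$ in Kolmogorov distance of $T'=U+\sqrt v\,G'$. Here $v\in[1/16,13]$, and $G'\sim\gamma_1$ is independent of $U$.

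Markov's inequality gives $\mathbb P(\phi(Z)\le24)\ge1/2$. For large $n$ it follows that $\mathbb P(|T|\le50)\ge1/2$, and so $\mathbb P(|T'|\le50)\ge0.4$. Chebyshev's inequality for $G'$ then gives $\mathbb P(|U|\le70)\ge0.3$.

By independence, $\mathbb P(|T'|\le1/4)\ge2c_0$ for an absolute $c_0>0$. Hence $\mathbb P(|T|\le1/4)\ge c_0$ for large $n$. On this event $\phi(Z)\le\sqrt n/(4r)\le1/2$. ∎

**1) The endpoints.** Let $m=\lfloor\log_2K\rfloor$, $n=\lfloor d/m\rfloor$, $A=512/c_0$ and $\tau=A/\sqrt n$. We have $\log K\le\log N\le cd$ and $d\le2mn$. For $c$ small enough, this ensures
$$n\ge\max(n_0,4A^2),\qquad2+\frac{4\log N}m\le\frac n{32}.\tag{16}$$
Define
$$\rho^*=\tfrac12\mathcal N(0,(1-\tau)^2I_n)+\tfrac12\mathcal N(0,(1+\tau)^2I_n),$$
and take $\rho_0=\gamma$ and $\rho_1=(\rho^*)^{\otimes m}\otimes\gamma_{d-mn}$. There are $2^m\le K$ target components, and $\sigma\le3/2$.

**2) The optimal cost.** Let $X\sim\gamma_n$, let $R'$ be an independent copy of $|X|$, and put $S=\operatorname{sign}(|X|-r)$. Then $Y=(1+S\tau)R'X/|X|$ has law $\rho^*$. Moreover $|Y-X|=|V|$, where
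$$V=S(|Y|-|X|)=\tau R'+S(R'-r)-\phi(X).$$
The mean $\alpha=\mathbb EV=\tau\mathbb ER'-\mathbb E\phi(X)$ is at least $A/2$. The standard deviation of $V$ is at most $\tau+2\sqrt2\le4$. Thus
$$W_2(\rho_0,\rho_1)\le\sqrt{m(\alpha^2+16)}\le\sqrt m\,(\alpha+c_0/32).\tag{17}$$

Let $x_1,\dots,x_m\in\mathbb R^n$ be the blocks of $x$, and put $\Psi(x)=\sum_l\phi(x_l)$. This function is $\sqrt m$-Lipschitz. Since $\phi(Y)-\phi(X)\ge V$,
$$\int\Psi\,d(\rho_1-\rho_0)\ge m\alpha.\tag{18}$$

**3) An arbitrary curve.** Take a curve in $\mathcal G_N$ of length $L$ between the endpoints. By (18), $W_2(\rho_0,\rho_1)>\sqrt m$. So the curve contains a point $\nu=\sum p_k\nu_k$ with $W_2(\gamma,\nu)=\sqrt m$.

Let $(X,Z)$ be an optimal coupling of $\gamma$ and $\nu$, and put $\Delta_l=\phi(Z_l)-\phi(X_l)$. Then $\sum_l\mathbb E\Delta_l^2\le m$ and $\Delta_l\le\phi(Z_l)$. Testing $W_2(\nu,\rho_1)$ against $\Psi$ gives
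$$\begin{aligned}
L&\ge\sqrt m+\frac1{\sqrt m}\Big(m\alpha-\sum_l\mathbb E\Delta_l\Big)\\
&\ge\alpha\sqrt m+\frac1{2\sqrt m}\sum_l\mathbb E(1-\Delta_l)^2\\
&\ge\alpha\sqrt m+\frac1{8\sqrt m}\sum_l\mathbb P\big(\phi(Z_l)\le\tfrac12\big).
\end{aligned}\tag{19}$$

Lemma 1 with $K_0=1$ gives $\sum_kp_kW_2^2(\gamma,\nu_k)\le2m+4\log N$. Let $\nu_{kl}$ be the marginal of $\nu_k$ on block $l$, so that $\sum_lW_2^2(\gamma_n,\nu_{kl})\le W_2^2(\gamma,\nu_k)$.

Choose $k$ with probability $p_k$ and $l$ uniformly. By (16), the mean of $W_2^2(\gamma_n,\nu_{kl})$ is at most $n/32$. The mean of $\int\phi\,d\nu_{kl}$ is at most $\sqrt2+1<3$. By Markov's inequality, both hypotheses of Lemma 2 hold with probability at least $1/2$.

The last sum in (19) is therefore at least $c_0m/2$. With (17), this gives $L-W_2(\rho_0,\rho_1)\ge c_0\sqrt m/32$. Dilating by $2/3$ makes $\sigma\le1$ and completes the proof. $\square$

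### D. Proof of Theorem 3

Put $M=\lceil d^3s^{-2d-6}\rceil$, $r=\sqrt{1-s^2}$, $W=W_2(\rho_0,\rho_1)$ and $g=\sigma\sqrt{8\log K}$. For each pair with $\pi_{ij}>0$, draw $M$ samples $(G_k,H_k)$ from the conditional law of $(G,H)$ in (3). All draws are independent. Each sample defines a component of weight $\pi_{ij}/M$, which moves in three stages:
$$\mathcal N(\mu_i^0,\Sigma_i^0)\to\mathcal N(\mu_i^0+rA_iG_k,s^2\Sigma_i^0)\to\mathcal N(\mu_j^1+rB_jH_k,s^2\Sigma_j^1)\to\mathcal N(\mu_j^1,\Sigma_j^1).$$
The endpoints are exact for every draw. We bound the expectation of $\int\|u_t\|_{L^2(\rho_t)}dt$ on each stage.

**1) The middle stage.** Use Gaussian geodesics. Put $\Delta=\mu_J^1-\mu_I^0$, $V=B_JH-A_IG$ and $D^2=\mathbb EW_{IJ}^2$. The expected weighted sum of the component energies is
$$\mathbb E|\Delta+rV|^2+s^2(D^2-\mathbb E|\Delta|^2)=r^2W^2+s^2D^2+2r(1-r)\,\mathbb E\langle\Delta,V\rangle.$$
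Lemma 1 gives $D\le W+g$ and $\mathbb E\langle\Delta,V\rangle\le Dg$. Since $2r(1-r)\le s^2$, the expression is at most
$$W^2+s^2(3Wg+2g^2)\le\big(W+\tfrac32sg\big)^2.$$
By Jensen's inequality, this stage contributes at most $W+\frac32sg$.

**2) The outer stages.** Fix $i$ and use coordinates in which source component $i$ is $\gamma$. The components starting there have relative weights $\omega_k\le1/M$, and $\sum_k\omega_k\operatorname{Law}(G_k)=\gamma$.

For $0\le\theta\le\arccos s$, move component $k$ along $\mathcal N(G_k\sin\theta,\cos^2\theta\,I)$. Its density relative to $\gamma$ is $w(\cdot,G_k)$ and its velocity is $v(\cdot,G_k)$, where
$$w(x,y)=\frac{\mathcal N(x\mid y\sin\theta,\cos^2\theta\,I)}{\gamma(x)},\qquad v(x,y)=\frac{y-x\sin\theta}{\cos\theta}.$$

Under $w\,\gamma\otimes\gamma$, the vector $v$ is standard Gaussian and independent of $x$. The measure $w^2\gamma\otimes\gamma$ has mass $(\cos\theta)^{-2d}$. After normalization, it makes $(x\pm y)/\sqrt2$ independent centered Gaussians with covariances $\frac{1\pm\sin\theta}{1\mp\sin\theta}I$, so $v$ is again standard Gaussian. Hence
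$$\int wv\,d\gamma(y)=0,\qquad\iint w|v|^4d\gamma\,d\gamma\le3d^2,\qquad\iint w^2|v|^2d\gamma\,d\gamma\le ds^{-2d}.$$

The mixture has relative density $\bar w=\sum_k\omega_kw(\cdot,G_k)$. Its velocity $u$ satisfies $\bar wu=\sum_k\omega_k(wv)(\cdot,G_k)$. This sum has independent terms and mean zero, so
$$\mathbb E\int|\bar wu|^2d\gamma\le ds^{-2d}/M.$$
Jensen's inequality gives $\mathbb E\int\bar w|u|^4d\gamma\le3d^2$. By Hölder's inequality,
$$\mathbb E\int\bar w|u|^2d\gamma\le\Big(\mathbb E\int\bar w|u|\,d\gamma\Big)^{2/3}(3d^2)^{1/3}\le\Big(\frac{3d^3}{Ms^{2d}}\Big)^{1/3}\le3^{1/3}s^2.$$

Returning to the original coordinates multiplies this bound by at most $\sigma^2$. Mixing over $i$ preserves it, again by Jensen's inequality. The first stage thus contributes at most $\frac\pi23^{1/6}s\sigma\le2s\sigma$. The third stage is the same construction for $\rho_1$, reversed.

The expected total is at most $W+\frac32sg+4s\sigma\le W+10s\sigma\sqrt{\log K}$. Some draw satisfies this bound. $\square$

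### E. Proof of Theorem 4

Consider split Method A flows from $\gamma$ to $\gamma$ with at most two components per segment. Their time-one maps form a group. Let $\mathcal H$ be its closure, for convergence in measure, in the topological group of invertible $\gamma$-preserving maps.

Apply the normal distribution function to each coordinate. This identifies $(\mathbb R^d,\gamma)$ with the unit cube, whose coordinates we call $y$. We show that every measure-preserving map of the cube is a limit of elements of $\mathcal H$.

**1) Rotations.** The Method A segment from $\mathcal N(0,P)$ to $\mathcal N(0,Q)$ has flow
$$E_t=P^{1/2}\big((1-t)I+tP^{-1/2}QP^{-1/2}\big)^{1/2}P^{-1/2},$$
as differentiation shows. In particular $E_1^2=QP^{-1}$.

In two dimensions, the loop $I\to P\to Q\to I$ gives the rotation $Q^{-1/2}E_1P^{1/2}$. If this is the identity, then $E_1=Q^{1/2}P^{-1/2}$, and squaring shows that $P$ and $Q$ commute. The rotations obtained thus form a connected subset of $SO(2)$ with more than one point, so they generate $SO(2)$. Hence finitely many segments give a component a half-turn in any coordinate plane.

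**2) Slab translations.** Fix $p\in(0,1)$. By moving the means, split $\gamma$ into
$$p\,\mathcal N(-Re_1,I)+(1-p)\,\mathcal N(Re_1,I).$$
The flow is the increasing rearrangement in the first coordinate. As $R\to\infty$, a point with $y_1<p$ ends at quantile $y_1/p+o(1)$ of the first component. A point with $y_1>p$ ends at quantile $(y_1-p)/(1-p)+o(1)$ of the second.

Next, run a fixed number of segments on which the centers stay at least $R$ apart and move at speed $O(R)$. Let the covariance paths be independent of $R$. At bounded distance from one center, the other responsibility is exponentially small in $R^2$, while both fields are $O(R)$. By Grönwall's inequality, each of the points above follows its own component's affine flow up to $o(1)$.

We use this in two ways, and then merge the components along the first axis.

- Exchange the centers along antipodal polygonal paths through $\pm Re_2$. The limiting map is $y_1\mapsto y_1-p\pmod 1$.
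- Give the first component a half-turn in the $(1,2)$-plane. The limiting map sends $(y_1,y_2)$ to $(p-y_1,1-y_2)$ on $\{y_1<p\}$ and is the identity elsewhere.

The same constructions work for any pair of coordinates, so $\mathcal H$ contains all translations modulo $1$. The commutator of the second map with a translation in $y_2$ translates only the slab $\{y_1<p\}$, by twice the amount. After conjugating by translations, we see that $\mathcal H$ contains every cyclic translation of a coordinate slab along another axis.

**3) Even permutations of cells.** For an odd prime $k$, divide the cube into cells indexed by $\mathbb Z_k^d$. By Part 2, $\mathcal H$ contains the rigid cell moves "add $1$ to coordinate $j$ if coordinate $i$ equals $a$", for $i\ne j$. We claim that the group they generate contains all even permutations.

This group contains the translations and elementary shears, so it is $2$-transitive. By Jordan's theorem [18, Thm. 3.3A], a primitive group containing a $3$-cycle contains the alternating group. If the supports of two permutations meet in exactly one point, their commutator is a $3$-cycle. It therefore suffices to find two such permutations.

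For $d=2$, shift one row and one column. For $d\ge3$, induction provides all even permutations of $\mathbb Z_k^{d-1}$, acting on any $d-1$ coordinates. Conjugating a basic move, we can add $\mathbf 1_E$ to coordinate $j$, where $E$ is any set of $k^{d-2}$ values of the other coordinates.

Take the quotient of two such moves whose sets differ by exchanging one element. Its support is any prescribed pair of lines parallel to axis $j$. With all further coordinates zero, choose the pairs
$$\{(*,0,0),(*,0,1)\}\quad\text{and}\quad\{(0,*,0),(0,*,2)\}.$$
They meet only at the origin, which proves the claim.

**4) Density.** Let $S$ be a measure-preserving map of the cube. For a cell $e$, let $S_e$ be the mean of $S$ on $e$ and let $o_e$ be its center. The matrix $\Pi_{ee'}=k^d\operatorname{vol}(e\cap S^{-1}e')$ is doubly stochastic, and
$$k^{-d}\sum_{e,e'}\Pi_{ee'}|S_e-o_{e'}|^2\longrightarrow0\qquad(k\to\infty).$$
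By Birkhoff's theorem, some permutation matrix does at least as well. Correcting its parity changes only two cells. Thus even cell permutations converge to $S$ in $L^2$.

Finally, let $\Phi_0$ and $\Phi_1$ be the maps of Method A flows from $\rho_0$ to $\gamma$ and from $\gamma$ to $\rho_1$. Each uses at most $K$ components. The map $S=\Phi_1^{-1}\circ T\circ\Phi_0^{-1}$ preserves $\gamma$, so it is a limit in measure of two-component loop maps $S_j$. Then $\Phi_1\circ S_j\circ\Phi_0\to T$ in $\rho_0$-measure. All these maps push $\rho_0$ to $\rho_1$, so their squared norms are uniformly integrable. The convergence therefore holds in $L^2(\rho_0)$. $\square$
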